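# Lipschitz optimization under a level set condition: constants in high dimension and the gain from randomization

Claude

*Autonomous unpublished manuscript*

## Summary

Consider functions on $[0,1]^d$ that are $L$-Lipschitz for the maximum norm and whose level sets at small height $\delta$ above the minimum have volume at most $D\delta^{d/2}$. Horn (2005) proved that the best error for minimizing them with $n$ function values is of order $L^2D^{2/d}n^{-2/d}$, with or without randomization. His bounds for the number of function values differ by a factor exponential in $d$. We reduce this gap to a polynomial in $d$. All results concern the limit of small errors, for fixed dimension and fixed admissible parameters.

The best asymptotic constant in Horn's rate tends to $1/2$ as $d\to\infty$, for deterministic and for randomized methods. This agreement is caused by the boundary. If some minimizer has at most $k\le d/2$ coordinates within a fixed distance of $\{0,1\}$, then randomization saves the factor $2^{d/2-k}$ in cost, up to polynomial factors. For $k=0$ we prove this in every norm, and for the Euclidean norm we determine the deterministic cost up to a factor $O((\log d)^{3/4})$.

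## Introduction

We want to find an almost minimal point of a $d$-variate function from finitely many function values. For a class of Lipschitz functions with small level sets, Horn (2005) showed that Monte Carlo methods have no better rate of convergence than deterministic ones. The rate is $n^{-2/d}$, so a factor $2$ in the error is a factor $2^{d/2}$ in the cost. The rate therefore leaves open whether randomization is useful in high dimension. We answer this question in three parts.

- On Horn's class, randomization saves at most a polynomial in $d$.
- If a minimizer is known to stay away from the boundary, it saves $2^{d/2}$, up to a polynomial. This holds for every norm.
- For the maximum norm, each coordinate of the minimizer that may approach the boundary halves the exponential part of the saving, until none is left.

We now make this precise. Let $d\ge2$, and let $\|\cdot\|$ be a norm on $\mathbb R^d$ whose unit ball has volume $v$. Fix $L,D,\varrho>0$ and $\gamma\in(0,1/2)$. For $k\in\{0,\dots,d\}$, let $F_k$ be the class of all $f:[0,1]^d\to\mathbb R$ with the following properties.

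1. $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y$.
2. The level sets $A(f,\delta):=\{x\in[0,1]^d: f(x)\le\min f+\delta\}$ have Lebesgue measure
$$\lambda^d(A(f,\delta))\le D\delta^{d/2}\qquad(0\le\delta\le\varrho).$$
3. Some global minimizer of $f$ has at most $k$ coordinates outside $[\gamma,1-\gamma]$.

Then $F_0\subset\dots\subset F_d$. For the maximum norm, $F_d$ is Horn's class $F^d_{L,D,\varrho}$. We always assume that the parameters are *admissible*, that is,
$$\varrho<L^2(D/v)^{2/d}.$$
For the maximum norm this reads $\varrho<\frac14L^2D^{2/d}$, which Horn assumes as well.

Let $e_n(F)$ and $\sigma_n(F)$ be the minimal worst case errors of adaptive deterministic and adaptive randomized methods with $n$ function values. Let $n^{det}(\varepsilon,F)$ and $n^{ran}(\varepsilon,F)$ be the least numbers of function values with which such methods reach error at most $\varepsilon$. We measure them in the unit
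$$N(\varepsilon):=\frac{D\varepsilon^{d/2}}{v\,(\varepsilon/L)^d}=\frac{DL^d}{v}\,\varepsilon^{-d/2}.$$
This is the permitted volume of $A(f,\varepsilon)$, divided by the volume of a ball of radius $\varepsilon/L$.

We write $a(\varepsilon)\preceq b(\varepsilon)$ if $\limsup_{\varepsilon\to0}a(\varepsilon)/b(\varepsilon)\le1$, all other parameters being fixed. This notation hides no constant. The letter $C$ denotes absolute constants.

**Theorem A.** *For the maximum norm, admissible parameters and $0\le k\le d$,*
$$2^{d/2}N(\varepsilon)\ \preceq\ n^{det}(\varepsilon,F_k)\ \preceq\ 96\,d\;2^{d/2}N(\varepsilon),$$
$$\frac1{5d}\,2^{\min\{k,d/2\}}N(\varepsilon)\ \preceq\ n^{ran}(\varepsilon,F_k)\ \preceq\ Cd^2\log d\;\,2^{\min\{k,d/2\}}N(\varepsilon).$$

In particular, the lower and upper limits for $n\to\infty$ of
$$\frac{e_n(F^d_{L,D,\varrho})}{L^2D^{2/d}n^{-2/d}}\qquad\text{and}\qquad\frac{\sigma_n(F^d_{L,D,\varrho})}{L^2D^{2/d}n^{-2/d}}$$
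are all $\frac12+O(d^{-1}\log d)$. For the first quotient, Horn has the lower bound $\frac14$ and, along a subsequence, the upper bound $\frac94\cdot9^{1/d}$.

For other norms, the covering density $\vartheta\ge1$ enters. It is the infimum of the densities of coverings of $\mathbb R^d$ by translates of the unit ball.

**Theorem B.** *For every norm and admissible parameters, the class $F_0$ satisfies*
$$\vartheta^{3/4}\,2^{d/2}N(\varepsilon)\ \preceq\ n^{det}(\varepsilon,F_0)\ \preceq\ C(d\log d)^{3/4}\,2^{d/2}N(\varepsilon),$$
$$\frac1{5d}\,N(\varepsilon)\ \preceq\ n^{ran}(\varepsilon,F_0)\ \preceq\ Cd(\log d)^2\,N(\varepsilon).$$

The exponent $3/4$ in the upper bound is sharp. By known lower bounds for $\vartheta$, the two sides of the first line differ by $O((\log d)^{3/4})$ for the Euclidean norm, and by an absolute constant for suitable norms; see Section 3.4.

Horn's second theme is universality. The constant $1/2$ can also be approached without knowing the class.

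**Theorem C.** *For the maximum norm there are deterministic methods $\Phi_n$, depending only on $d$ and $n$ and using at most $n$ function values, whose worst case errors satisfy, for all admissible $L,D,\varrho$,*
$$\limsup_{n\to\infty}\frac{\Delta(\Phi_n,F^d_{L,D,\varrho})}{L^2D^{2/d}n^{-2/d}}\le\frac12\Big[600\,d\,\big(2+|\log_2(DL^{d/2})|\big)^2\Big]^{2/d}.$$

For fixed $L$ and $D^{1/d}$, the right-hand side tends to $1/2$ as $d\to\infty$.

The powers of $2$ have a simple origin. The points of a deterministic method may all lie at the bottoms of narrow wells. Values near $\min f+\varepsilon$ on a net of radius $\varepsilon/L$ then force only $A(f,2\varepsilon)$ to be large. Random points, in contrast, measure $A(f,\varepsilon)$ itself. Finally, at a face of codimension $k$, only the fraction $2^{-k}$ of a small ball in the maximum norm lies in the domain, so $2^k$ times as many candidates fit into a level set.

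Chapter 1 contains preliminaries. Chapter 2 presents the algorithms. Chapter 3 discusses earlier work, gives the lower bounds and completes the proofs.

# Chapter 1. The function classes $F_k$

## 1.1 Conventions

We write $B(x,r)$ for the closed ball in $\mathbb R^d$, and set
$$q:=1+1/d,\qquad\text{so that}\quad q\le3/2,\quad 2\le q^d\le e.$$

A deterministic method $\Phi$ of cost $n$ makes at most $n$ oracle calls at points of $[0,1]^d$ and returns a point $\Phi(f)$. Each point may depend on the values obtained before. We may assume that these rules are defined for arbitrary real answers. Only oracle calls are counted, and the calculations between them are not restricted. The error is
$$\Delta(\Phi,F):=\sup_{f\in F}\,[f(\Phi(f))-\min f].$$
A randomized method of cost $n$ is a measurable random choice of such a method. In its error, the expectation is taken before the supremum. Within an algorithm, $f_*$ denotes the least value observed so far.

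Dividing $f$ by $L$ replaces $(L,D,\varrho,\varepsilon)$ by $(1,DL^{d/2},\varrho/L,\varepsilon/L)$. This preserves admissibility and the number $N(\varepsilon)$. So we may take $L=1$ when convenient. Admissibility then means
$$v\delta^d<D\delta^{d/2}\qquad(0<\delta\le\varrho).\tag{1.1}$$

## 1.2 Neighborhoods of small boxes

The following boxes will contain the minimizers of our fooling functions.

**Lemma 1.2.1.** *Let $L=1$ and $0<c<1$. Assume that $k=0$, or that $k<d/2$ and the norm is the maximum norm. For $h>0$ define $\ell=\ell(h)$ and $Q(h)$ by*
$$h^k\ell^{\,d-k}=cDh^{d/2},\qquad Q(h):=\{0\}^k\times\Big[\frac{1-\ell}2,\frac{1+\ell}2\Big]^{d-k}.$$
*For all sufficiently small $h$ we have $\ell\le1-2\gamma$ and*
$$\lambda^d\{x\in[0,1]^d:\operatorname{dist}(x,Q(h))\le\delta\}\le D\delta^{d/2}\qquad(h\le\delta\le\varrho).$$

*Proof.* The function $\ell(\cdot)$ is a multiple of a power with exponent in $(0,1/2]$. So it is increasing, and $\ell(\delta)\to0$ and $\delta/\ell(\delta)\to0$ as $\delta\to0$.

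Choose $b\ge1$ with $b^{-1}\|x\|_\infty\le\|x\|\le b\|x\|_\infty$, taking $b=1$ for the maximum norm. The volume in question is bounded by each of
$$\delta^k(\ell(h)+2b\delta)^{d-k}\qquad\text{and}\qquad v(\delta+b\ell(h))^d.$$
Fix $\delta_0\in(0,\varrho)$ such that $c(1+2b\delta/\ell(\delta))^{d-k}\le1$ for $\delta\le\delta_0$. For $h\le\delta\le\delta_0$ we have $\ell(h)\le\ell(\delta)$, so the first bound is at most $D\delta^{d/2}$.

On the compact interval $[\delta_0,\varrho]$, the second bound converges uniformly to $v\delta^d$ as $h\to0$. By (1.1) it is at most $D\delta^{d/2}$ there for small $h$. □

# Chapter 2. Optimization algorithms

## 2.1 The case of the maximum norm

A cube cannot be covered by fewer than $2^d$ smaller cubes. To avoid this factor, we use meshes that are not nested and change one coordinate at a time.

Let $0<r<1/2$ and $w>0$. Put
$$t_j:=rq^j,\qquad w_j:=w\,2^{-j/4},\qquad0\le j\le J,$$
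where $J$ is the first index with $t_J\ge1/2$. For each $j$ and each coordinate $i$ we need a finite set $M_{j,i}\subset[0,1]$ such that every point of $[0,1]$ is within $t_j$ of it. We take $M_{J,i}:=\{1/2\}$. For $j<J$ there are two choices.

- *Regular meshes.* $M_{j,i}$ consists of the midpoints of the partition of $[0,1]$ into $m_j:=\lceil1/(2t_j)\rceil$ equal intervals.
- *Random meshes.* Take independent shifts $\xi_{j,i}$, uniform on $[0,2t_j)$. Form $(\xi_{j,i}+2t_j\mathbb Z)\cap[-t_j,1+t_j]$, and reflect points outside $[0,1]$ in the nearer endpoint. The reflection does not increase distances to points of $[0,1]$.

Let $R_j$ be the set of points of $[0,1]^d$ with at most $k$ coordinates outside $[\gamma-t_j,1-\gamma+t_j]$. For $k=d$ this is the whole cube.

> **The sweep method $\mathrm{Sw}(r,w,k)$.** Set $X:=\{(\frac12,\dots,\frac12)\}$ and evaluate $f$ there. For $j=J,\dots,1$, and for each $j$ for $i=1,\dots,d$, perform step$(j,i)$:
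>
> 1. Keep the $\lfloor w_j\rfloor$ points of $X\cap R_j$ with the least values, or all of them if there are fewer.
> 2. The *successors* of a kept point $x$ are the points obtained by replacing $x_i$ with an element of $M_{j-1,i}$ within $t_j+t_{j-1}$ of $x_i$. Let $X$ be the set of all successors, and evaluate $f$ on $X$.
>
> Return the best point evaluated.

At the start of step$(j,i)$, the set $X$ is contained in
$$G_{j,i}:=M_{j-1,1}\times\dots\times M_{j-1,i-1}\times M_{j,i}\times\dots\times M_{j,d}.$$

**Lemma 2.1.1.** *Let $f\in F_k$, and suppose that*
$$|G_{j,i}\cap R_j\cap A(f,Lt_j)|\le w_j\qquad(1\le j\le J,\ 1\le i\le d).\tag{2.1}$$
*Then $\mathrm{Sw}(r,w,k)$ returns a point of $A(f,Lr)$.*

*Proof.* Let $z$ be a minimizer as in property 3. In each $M_{j,i}$ fix an element nearest to $z_i$. These elements form a point $x^{j,i}\in G_{j,i}$ with $\|x^{j,i}-z\|_\infty\le t_j$. Hence $x^{j,i}\in R_j\cap A(f,Lt_j)$.

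We claim that $x^{j,i}\in X$ at the start of step$(j,i)$. This holds for the first step. Suppose it holds for step$(j,i)$. Every point of $X\cap R_j$ with value at most $f(x^{j,i})$ belongs to the set in (2.1). So $x^{j,i}$ is kept, however ties are broken.

The elements chosen in $M_{j,i}$ and $M_{j-1,i}$ differ by at most $t_j+t_{j-1}$. Thus the point belonging to the next step is a successor of $x^{j,i}$, which proves the claim. In the same way, the last step evaluates a point within $t_0=r$ of $z$. □

**Theorem 2.1.2.** *Consider the maximum norm, and put $\kappa:=DL^{d/2}$.*

1. *Cost estimation: With either kind of meshes, $\mathrm{Sw}(r,w,k)$ uses at most $1+32dw$ function values.*
2. *Error estimation: There is $r_0>0$, depending on the class, such that the following holds for $r\le r_0$.*

   *(a) With regular meshes and $w\ge3\kappa(2r)^{-d/2}=3\cdot2^{d/2}N(Lr)$, the error of $\mathrm{Sw}(r,w,d)$ on $F_d$ is at most $Lr$.*

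   *(b) With random meshes and $w\ge30\,d\,2^kN(Lr)$, for each $f\in F_k$ the method $\mathrm{Sw}(r,w,k)$ returns a point of $A(f,Lr)$ with probability at least $1/2$.*

*Proof.* 1. The new coordinate of a successor lies in an interval of length at most $5t_{j-1}$. The regular mesh $M_{j-1,i}$ has spacing at least $t_{j-1}$. The random mesh consists of points with spacing $2t_{j-1}$ and at most two reflected points. So each point has at most $6$ successors. Now use $\sum_{j\ge1}2^{-j/4}<5.3$.

2. We verify (2.1). Fix $T>0$ with
$$2LT\le\varrho,\qquad T\le\gamma/3,\qquad e(1+2T)^d\le3.$$
If $t_j>T$, then $|G_{j,i}|\le(2+1/T)^d$. On the other hand, $2^j\le(t_j/r)^d\le r^{-d}$ gives $w_j\ge wr^{d/4}$. In both (a) and (b), this tends to infinity as $r\to0$. So these steps satisfy (2.1) for small $r$. From now on let $t_j\le T$.

(a) The points of $G_{j,i}$ are the centers of boxes that tile the cube. The boxes have edges at most $2t_j$, and their volume is at least
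$$m_{j-1}^{-d}\ge\Big(\frac{2t_j}{q(1+2T)}\Big)^d\ge\frac{(2t_j)^d}3.$$
A box with center in $A(f,Lt_j)$ is contained in $A(f,2Lt_j)$. So the number of such centers is at most
$$\frac{3D(2Lt_j)^{d/2}}{(2t_j)^d}\le3\kappa(2r)^{-d/2}\,2^{-j/2}\le w_j.$$

(b) The random set $M_{j,i}$ has intensity $1/(2t_j)$ on $(t_j,1-t_j)$, and at most twice that on the rest of $[0,1]$. By independence, the intensity of $G_{j,i}$ is the product of the intensities of its factors.

Since $t_j\le\gamma/3$, a point of $R_j$ has at most $k$ coordinates outside $(t_j,1-t_j)$. Hence the intensity of $G_{j,i}$ on $R_j$ is at most $2^k(2t_{j-1})^{-d}$. The left-hand side of (2.1) therefore has expectation at most
$$2^k\,\frac{D(Lt_j)^{d/2}}{(2t_{j-1})^d}\le e\,2^kN(Lt_j)\le e\,2^kN(Lr)\,2^{-j/2}.$$
By Markov's inequality, (2.1) fails for some step with probability at most
$$d\sum_{j\ge1}\frac{e\,2^kN(Lr)\,2^{-j/2}}{w\,2^{-j/4}}\le\frac{5.3\,e}{30}<\frac12.\qquad□$$

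## 2.2 The case of unknown parameters

For $k=d$, the sweep method only compares function values. The class enters the choice of $r$ and $w$ only through $\kappa$. As in Horn's diagonal scheme, we divide the budget among several guesses.

*Proof of Theorem C.* For $l\in\mathbb Z$ define $w^{(l)}$ and $r^{(l)}$ by
$$w^{(l)}:=\frac n{100\,d\,(1+|l|)^2}=3\cdot2^l\,(2r^{(l)})^{-d/2}.$$
The method $\Phi_n$ runs $\mathrm{Sw}(r^{(l)},w^{(l)},d)$ with regular meshes for every $l$ with $w^{(l)}\ge1$ and $r^{(l)}<1/2$. It returns the best point found, or the midpoint if there is no such $l$. Its cost is at most
$$\sum_{l\in\mathbb Z}33\,d\,w^{(l)}=0.33\,(\pi^2/3-1)\,n<n.$$

Take $l=\lceil\log_2\kappa\rceil$. For large $n$ this run is performed, and Theorem 2.1.2, part 2(a), applies. The error is at most
$$Lr^{(l)}\le\frac L2\Big(\frac{600\,d\,\kappa\,(1+|l|)^2}n\Big)^{2/d}.$$
Since $\kappa^{2/d}=LD^{2/d}$ and $1+|l|\le2+|\log_2\kappa|$, the claim follows. □

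## 2.3 The case of an arbitrary norm

Balls of a general norm do not tile, so we need a different method. It maintains a finite set of candidates. In its deterministic version, every oracle call, apart from a final successful one, either removes a fixed fraction of the candidates or discovers new volume of a level set.

In this section $L=1$ and $f\in F_0$. Put $I:=[\gamma,1-\gamma]^d$. Fix $T>0$ such that $3T\le\varrho$ and $B(z,2T)\subset[0,1]^d$ for all $z\in I$.

The first lemma provides many balls that contain many candidates. Its constant depends neither on the dimension nor on the norm.

**Lemma 2.3.1.** *Let $Z\subset I$ be finite, let $p\in\{1,\dots,|Z|\}$, and let $0<t_0<\dots<t_J\le T$ with $J\ge1$. Put*
$$H_j:=\{x\in\mathbb R^d:|Z\cap B(x,t_j)|\ge p\}.$$
*If $H_0=\emptyset$, then*
$$|Z|\le2(p-1)\Big[\sum_{j=1}^J\frac{\lambda^d(H_j)}{v\,t_{j-1}^d}+\frac1{v\,t_J^d}\Big].$$

*Proof.* Let $\tau(x)$ be the minimum of $t_J$ and the distance from $x$ to its $p$-th nearest point in $Z$. Then $\tau$ is $1$-Lipschitz, and $t_0<\tau\le t_J$. We first show that every $z\in Z$ satisfies
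$$\int_{\{x:\ \|x-z\|<\tau(x)\}}\frac{\mathrm dx}{v\,\tau(x)^d}\ge\frac12.\tag{2.2}$$

Use polar coordinates $x=z+s\omega$ with $\|\omega\|=1$. Then $\mathrm dx=v\,d\,s^{d-1}\,\mathrm ds\,\mu(\mathrm d\omega)$ for a probability measure $\mu$. Fix $\omega$, and let $R>0$ be the least solution of $\tau(z+R\omega)=R$. For $0\le s<R$ we have
$$s<\tau(z+s\omega)\le2R-s.$$
With the substitution $a=s/(2R-s)$, the contribution of this ray is at least
$$d\int_0^R\frac{s^{d-1}}{(2R-s)^d}\,\mathrm ds=d\int_0^1\frac{a^{d-1}}{1+a}\,\mathrm da\ge\frac12.$$
This proves (2.2).

For given $x$, at most $p-1$ points $z\in Z$ satisfy $\|x-z\|<\tau(x)$, and none does if $x\notin[0,1]^d$. Summing (2.2) over $Z$ gives
$$|Z|\le2(p-1)\int_{[0,1]^d}\frac{\mathrm dx}{v\,\tau(x)^d}.$$
The set $\{\tau=t_J\}$ contributes at most $1/(vt_J^d)$ to the integral. Every other $x$ satisfies $t_{j-1}<\tau(x)\le t_j$ for some $j\ge1$, and then $x\in H_j$. □

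We describe the deterministic and the randomized method together. Put
$$\Lambda:=d\log(300d),\qquad\theta:=\begin{cases}\Lambda^{-1/d}&\text{in the deterministic version,}\\0&\text{in the randomized version.}\end{cases}$$
For a small radius $t>0$, let $t_j:=tq^j$, and let $J$ be the last index with $t_J\le T$. Define
$$V_j:=D\big(q(1+\theta)t_j\big)^{d/2},\qquad K:=40\,(1+\theta)^{d/2}N(t).$$
We have
$$\frac{V_j}{vt_{j-1}^d}=q^d(1+\theta)^{d/2}N(t_{j-1})\le e\,2^{-(j-1)/2}(1+\theta)^{d/2}N(t).$$
Moreover $e\sum_{j\ge1}2^{-(j-1)/2}<9.3$ and $t_J>T/q$. Hence, for all sufficiently small $t$,
$$J\ge1,\qquad K\ge2,\qquad2\Big[\sum_{j=1}^J\frac{2V_j}{vt_{j-1}^d}+\frac1{vt_J^d}\Big]\le K.\tag{2.3}$$

> **The subroutine $\mathrm{test}(Z,y,t)$.** Set $Z':=Z$ and $U_1:=\dots:=U_J:=\emptyset$. While $Z'\ne\emptyset$, do the following.
>
> 1. Form the sets $H_j$ for $Z'$ and $p:=\lceil|Z'|/K\rceil$.
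> 2. If $H_0\neq\emptyset$, set $j:=0$ and choose $x\in H_0$. Otherwise choose $j\ge1$ with $\lambda^d(H_j)>2V_j$, and choose $x\in H_j$ as follows.
>    - Deterministic version: at most half of the volume of $B(x,\theta t_j)$ lies in $U_j$.
>    - Randomized version: $x$ is uniformly distributed on $H_j$.
> 3. Evaluate $f(x)$.
>    - If $f(x)>y+t_j$, remove all points of $B(x,t_j)$ from $Z'$. (The call is *high*.)
>    - If $f(x)\le y+t_j$ and $j\ge1$, add $B(x,\theta t_j)$ to $U_j$. (The call is *low*.)
>    - If $f(x)\le y+t_j$ and $j=0$, stop.

**Lemma 2.3.2.** *Assume (2.3). Let $Z\subset I$ with $|Z|\le e^\Lambda K$, and let $y\le\min f+t/d$.*

1. *All choices in $\mathrm{test}(Z,y,t)$ are possible.*
2. *On termination, either a point with $f(x)\le y+t$ has been found, or $f>y$ on $Z$.*
3. *The number of calls is at most $4K\Lambda$. In the randomized version this holds in expectation.*

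*Proof.* 1. Suppose that $H_0=\emptyset$ and $\lambda^d(H_j)\le2V_j$ for all $j\ge1$. Then Lemma 2.3.1 and (2.3) give $|Z'|\le(p-1)K<|Z'|$, a contradiction. So $j$ can be chosen.

By the assumption on $y$, and since $q(1+\theta)t_j\le3T\le\varrho$,
$$\lambda^d\{f\le y+(1+\theta)t_j\}\le\lambda^d\big(A(f,q(1+\theta)t_j)\big)\le V_j.\tag{2.4}$$
By the choice of $T$, the sets $H_j$ and $U_j$ lie in the cube. By the Lipschitz condition, $f\le y+(1+\theta)t_j$ on $U_j$. Thus $\lambda^d(U_j)\le V_j$ at all times. In the deterministic version, Fubini's theorem now gives
$$\int_{H_j}\lambda^d(B(x,\theta t_j)\cap U_j)\,\mathrm dx\le v(\theta t_j)^d\,V_j<\tfrac12\,v(\theta t_j)^d\,\lambda^d(H_j).$$
So a suitable $x$ exists.

2. A point $z$ removed by a high call satisfies $f(z)\ge f(x)-t_j>y$.

3. A high call removes at least $\max\{1,|Z'|/K\}$ points. After $\lceil K\Lambda\rceil$ high calls, at most $K$ points remain. So the number of calls that are not low is at most $K\Lambda+K+2\le2K\Lambda$.

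In the deterministic version, a low call with index $j$ increases $\lambda^d(U_j)$ by at least $\frac12v(\theta t_j)^d$. By (2.3), the number of low calls is at most
$$\sum_{j=1}^J\frac{2V_j}{v(\theta t_j)^d}\le\frac{K}{2\theta^d}=\frac{K\Lambda}2.$$

In the randomized version, (2.4) shows that each call, given the past, is low with probability at most $1/2$. So the expected number of calls is at most twice the expected number of calls that are not low. □

It remains to find a set $Z$ of moderate size, and to cope with the unknown value $\min f$. We call a set *$r$-separated* if its mutual distances exceed $r$.

> **The covering method $\mathrm{Cov}(\varepsilon)$.**
>
> *Phase 1.* Let $r_i:=26\varepsilon\,2^i$, let $i_0\ge0$ be the first index with $r_{i_0}\ge\operatorname{diam}I$, and set $W_{i_0}:=I$. For $i=i_0,\dots,0$, evaluate $f$ on a maximal $r_i$-separated subset $P_i$ of $W_i$, and then set
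> $$W_{i-1}:=I\cap\bigcup\{B(x,r_i):x\in P_i,\ f(x)\le f_*+r_i\}.$$
>
> *Phase 2.* Put $\eta:=\varepsilon/(2d+2)$, $\varepsilon_s:=\varepsilon+s\eta$ and $S:=50(d+1)$. Let $Z$ be a maximal $\eta$-separated subset of $W_{-1}$. For $s=S-1,\dots,0$, run $\mathrm{test}(Z,\ f_*-\varepsilon_s+\eta,\ \varepsilon_s/q)$, where $f_*$ is taken at the start of this run.
>
> Return the best point evaluated.

**Theorem 2.3.3.** *For all sufficiently small $\varepsilon$ and all $f\in F_0$ the following holds.*

1. *Error estimation: Both versions of $\mathrm{Cov}(\varepsilon)$ return a point of $A(f,\varepsilon)$.*
2. *Cost estimation: The deterministic version uses at most $C(d\log d)^{3/4}\,2^{d/2}N(\varepsilon)$ function values. The randomized version uses at most $Cd\log d\;N(\varepsilon)$ in expectation.*

*Proof.* Let $x^*\in I$ be a global minimizer.

*Phase 1.* If $x^*\in W_i$, then some $x\in P_i$ is within $r_i$ of $x^*$. After the evaluation on $P_i$,
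$$f_*\le f(x)\le\min f+r_i\le f_*+r_i.$$
Hence $x^*\in W_{i-1}\subset A(f,3r_i)$. By induction this holds for all $i$. At the end of the phase,
$$f_*\le\min f+26\varepsilon,\qquad x^*\in W_{-1}\subset A(f,78\varepsilon).$$

We also have $W_i\subset A(f,6r_i)$ for all $0\le i\le i_0$. If $r_i\le T/3$, the balls $B(x,r_i/2)$ with $x\in P_i$ are disjoint subsets of $A(f,6.5\,r_i)$. Comparing volumes gives
$$|P_i|\le26^{d/2}N(r_i)=2^{-id/2}N(\varepsilon).$$
The levels with $r_i>T/3$ contribute a number of points that is bounded independently of $\varepsilon$ and $f$. So Phase 1 costs at most $3N(\varepsilon)$ for small $\varepsilon$.

*The set $Z$.* Some point of $Z$ is within $\eta$ of $x^*$, so $\min_Zf\le\min f+\eta$. The balls of radius $\eta/2$ around $Z$ are disjoint subsets of $A(f,79\varepsilon)$. Therefore
$$|Z|\le(79\cdot26)^{d/2}(4d+4)^d\,N(26\varepsilon)\le(300d)^dN(26\varepsilon).$$
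Every run of the subroutine has $t\le26\varepsilon$. Hence $|Z|\le e^\Lambda K$, and (2.3) holds for small $\varepsilon$.

*Phase 2.* We show that $f_*\le\min f+\varepsilon_s$ after the run with index $s$. Before this run we have $f_*\le\min f+\varepsilon_{s+1}$, by induction and because $\varepsilon_S=26\varepsilon$. So its parameters $y=f_*-\varepsilon_s+\eta$ and $t=\varepsilon_s/q$ satisfy
$$y\le\min f+2\eta\le\min f+\frac{\varepsilon_s}{d+1}=\min f+\frac td,$$
and Lemma 2.3.2 applies.

If the run finds a point with $f(x)\le y+t$, then $f(x)\le\min f+qt=\min f+\varepsilon_s$. Otherwise $y<\min_Zf\le\min f+\eta$, which means that $f_*<\min f+\varepsilon_s$ held already. The case $s=0$ is the error estimation.

*Cost.* Since $\log(1+a)\ge a/8$ for $0\le a\le25$, we have
$$N(\varepsilon_s/q)\le\sqrt e\,\Big(1+\frac s{2d+2}\Big)^{-d/2}N(\varepsilon)\le\sqrt e\;e^{-s/48}N(\varepsilon).$$
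Summing the bounds $4K\Lambda$ over $s$, the total cost, or its expectation, is at most
$$C\Lambda(1+\theta)^{d/2}N(\varepsilon).$$
For $\theta=0$ this is the claim. For $\theta=\Lambda^{-1/d}$ we use $\cosh a\le e^{a^2/2}$ and obtain
$$(1+\theta)^{d/2}=2^{d/2}\Lambda^{-1/4}\Big(\cosh\frac{\log\Lambda}{2d}\Big)^{d/2}\le2^{d/2}\Lambda^{-1/4}\exp\frac{(\log\Lambda)^2}{16d}.$$
The last factor is bounded by an absolute constant. □

# Chapter 3. Optimality results

## 3.1 Related complexity results

For Lipschitz classes without a level set condition, worst case optimization is a covering problem; see Sukharev (1971). Krieg (2026) compares deterministic and randomized methods on general convex and symmetric classes. Horn's class has neither of these properties (Horn 2005, Lemma 1.2.2).

Perevozchikov (1990) proved upper bounds under volume conditions on the level sets. Horn (2005, 2006) established the optimal rate for the exponent $d/2$. In our notation, Theorems 2.1.2 and 3.3.1 of his dissertation place the deterministic cost asymptotically between $N(\varepsilon)$ and $3^{d+1}N(\varepsilon)$, the upper bound holding along a geometric sequence of errors. Later upper bounds include those of Munos (2011), Malherbe, Vayatis (2017), Bartlett, Gabillon, Valko (2019) and Bouttier et al. (2020).

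Bachoc, Cesari, Gerchinovitz (2021) and Zhao (2026) give two-sided bounds for the related problem of certifying the accuracy on an individual function. A factor exponential in $d$ remains between these bounds, and Zhao's bound for the gain from randomization contains this factor. We know of no earlier result that determines the exponential dependence on $d$ for Horn's class, or that separates deterministic from randomized methods on the classes $F_k$.

Several of our tools are borrowed.

- Refinement along single coordinates is used by Jones, Perttunen, Stuckman (1993). A prescribed number of best cells per level is kept by Bartlett, Gabillon, Valko (2019). Both work with nested partitions. Random shifts of meshes are familiar from Cranley, Patterson (1976).
- The exclusion of balls is as in Piyavskii (1972), and Phase 1 of the covering method is standard branch and bound.
- The count of high calls is the greedy covering argument of Lovász (1975). It resembles the halving strategies for membership queries in Hegedüs (1995). The quantity $d\log d$ arises from a discretization at relative scale $1/d$, much as in Rogers (1957).
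- Up to truncation and normalization, $\tau^{-d}$ in Lemma 2.3.1 is the density estimate of Loftsgaarden, Quesenberry (1965). Zhao (2026, Lemma 1) bounds an integral similar to (2.2) from above, over a ball of fixed radius.
- The randomized lower bound uses the averaging argument of Bakhvalov (1959). For $k=0$, its fooling functions are essentially Horn's.

## 3.2 A lower error bound for deterministic methods

Horn's fooling functions are constant on most of a small cube. Ours rise between the evaluation points, which allows a larger cube.

**Theorem 3.2.1.** *Let the norm be arbitrary and $0<c<1$. For all sufficiently small $\varepsilon$,*
$$n+1<c\,\vartheta^{3/4}\,2^{d/2}N(\varepsilon)\qquad\text{implies}\qquad e_n(F_0)\ge\varepsilon.$$

*Proof.* Let $L=1$. Put $u:=\vartheta^{-1/d}\varepsilon$ and $h:=\varepsilon+u$. Let $Q=Q(h)$ be the cube of Lemma 1.2.1 for $k=0$. Since $h\ge2\sqrt{\varepsilon u}=2\varepsilon\,\vartheta^{-1/(2d)}$, we have
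$$\frac{\lambda^d(Q)}{vu^d}=\frac{\vartheta\,cDh^{d/2}}{v\varepsilon^d}\ge c\,\vartheta^{3/4}\,2^{d/2}N(\varepsilon)>n+1.\tag{3.1}$$

Apply a method of cost $n$ to
$$g(x):=\max\{\varepsilon,\operatorname{dist}(x,Q)\}.$$
Let $P$ consist of the evaluation points and the returned point, so that $|P|\le n+1$.

The balls $B(p,\varepsilon)$, $p\in P$, do not cover $Q$. Otherwise their periodic repetition would cover $\mathbb R^d$ with density at most $(n+1)v\varepsilon^d/\lambda^d(Q)$, which is less than $\vartheta$ by (3.1). Choose an uncovered point $z\in Q$, and define
$$f(x):=\min\Big\{\|x-z\|,\ \min_{p\in P}\big(g(p)+\|x-p\|\big)\Big\}.$$
This function is $1$-Lipschitz, and $\min f=f(z)=0$.

The function $g$ is $1$-Lipschitz, and $\|p-z\|\ge g(p)$ for $p\in P$. So $f=g$ on $P$. The method therefore behaves on $f$ as it does on $g$, and its error on $f$ is at least $\varepsilon$.

It remains to show $f\in F_0$. For small $\varepsilon$ we have $z\in[\gamma,1-\gamma]^d$. Since $f\ge\operatorname{dist}(\cdot,Q)$, Lemma 1.2.1 gives the level set condition for $h\le\delta\le\varrho$.

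Let $\delta\le h$. Then $A(f,\delta)$ is covered by $B(z,\delta)$ and at most $n+1$ balls of radius $(\delta-\varepsilon)_+$. Moreover $(\delta-\varepsilon)_+\le u\delta/h$. With (3.1),
$$\lambda^d(A(f,\delta))\le v\delta^d+\lambda^d(Q)\Big(\frac\delta h\Big)^d\le\big(vh^{d/2}+cD\big)\,\delta^{d/2}.$$
For small $\varepsilon$, this is at most $D\delta^{d/2}$. □

## 3.3 A lower error bound for randomized methods

Here we hide the minimizer in a face of codimension $k$.

**Theorem 3.3.1.** *Let $0<c<1$. Assume that $k=0$, or that $k<d/2$ and the norm is the maximum norm. For all sufficiently small $\varepsilon$ and all $n$,*
$$\sigma_n(F_k)\ge\varepsilon\Big(1-\frac{n+1}{c\,2^kN(\varepsilon)}\Big).$$

*Proof.* Let $L=1$, and let $Q=Q(\varepsilon)$ be as in Lemma 1.2.1. Define
$$g(x):=\max\{\varepsilon,\operatorname{dist}(x,Q)\},\qquad f_z(x):=\min\{g(x),\|x-z\|\}\quad(z\in Q).$$
Each $f_z$ is $1$-Lipschitz, has minimum $0$ at $z$, and agrees with $g$ outside $B(z,\varepsilon)$.

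For $\delta<\varepsilon$ we have $A(f_z,\delta)\subset B(z,\delta)$, and (1.1) gives the level set condition. For $\varepsilon\le\delta\le\varrho$ it follows from $f_z\ge\operatorname{dist}(\cdot,Q)$ and Lemma 1.2.1. So $f_z\in F_k$ for small $\varepsilon$.

Let $z$ be uniformly distributed on $Q$. A fixed ball of radius $\varepsilon$ contains $z$ with probability at most $v\varepsilon^d/\ell^d$ if $k=0$, and at most $(2\varepsilon/\ell)^{d-k}$ for the maximum norm. In both cases this bound equals $1/(c\,2^kN(\varepsilon))$.

Take a deterministic method of cost $n$. Let $P$ consist of its evaluation points and its output for $g$. With probability at least $1-(n+1)/(c\,2^kN(\varepsilon))$, no point of $P$ lies in $B(z,\varepsilon)$. In that event the method behaves on $f_z$ as on $g$, and has error at least $\varepsilon$. Averaging over the random choice of the method completes the proof. □

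## 3.4 Conclusion

*Proof of Theorems A and B.*

- **Deterministic methods.** The upper bound of Theorem A follows from Theorem 2.1.2 with $r=\varepsilon/L$ and $w=3\cdot2^{d/2}N(\varepsilon)$. The upper bound of Theorem B is Theorem 2.3.3.

  Theorem 3.2.1, applied with $\varepsilon/c$ in place of $\varepsilon$, gives
  $$n^{det}(\varepsilon,F_0)+1\ge c^{1+d/2}\,\vartheta^{3/4}\,2^{d/2}N(\varepsilon)$$
  for small $\varepsilon$. Since $c<1$ is arbitrary, $F_0\subset F_k$ and $\vartheta\ge1$, both lower bounds follow.

- **Randomized methods, upper bounds.** For $k\ge d/2$ in Theorem A we use the deterministic method.

  In the other cases we have a method that finds a point of $A(f,\varepsilon)$ with probability at least $1/2$. For Theorem A it is the sweep method with random meshes, at cost $Cd^2\,2^kN(\varepsilon)$. For Theorem B it is the randomized covering method, stopped after twice the bound for its expected cost.

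  Run this method $\lceil\log_2d\rceil$ times independently. Also run the corresponding deterministic method for the error $2\varepsilon$. This costs at most $Cd\,N(\varepsilon)$, because $2^{d/2}N(2\varepsilon)=N(\varepsilon)$. The best point found always has error at most $2\varepsilon$, and has error at most $\varepsilon$ with probability at least $1-1/d$. So its expected error is at most $q\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/q$ multiplies the cost bound by at most $\sqrt e$.

- **Randomized methods, lower bounds.** Apply Theorem 3.3.1 with $q\varepsilon$ in place of $\varepsilon$. If $\sigma_n(F_k)\le\varepsilon$, then
  $$n+1\ge\frac{c\,2^kN(q\varepsilon)}{d+1}\ge\frac{2c}{5d}\,2^kN(\varepsilon).$$
  This settles Theorem B, and Theorem A for $k<d/2$. For $k\ge d/2$, use the subclass with index $\lceil d/2\rceil-1\ge d/2-1$. □

We draw two consequences.

- **Asymptotic constants.** If $aN(\varepsilon)\preceq n^{det}(\varepsilon,F)\preceq bN(\varepsilon)$, then the lower and upper limits of $n^{2/d}e_n(F)/(L^2(D/v)^{2/d})$ lie in $[a^{2/d},b^{2/d}]$. The same holds for $n^{ran}$ and $\sigma_n$.

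  For the maximum norm, $v^{2/d}=4$. So, up to $O(d^{-1}\log d)$ with an absolute constant, the asymptotic constants in front of $L^2D^{2/d}n^{-2/d}$ are as follows.

  | class | deterministic | randomized |
  |---|---|---|
  | $F_0$ | $1/2$ | $1/4$ |
  | $F_k$, $k\le d/2$ | $1/2$ | $4^{k/d}/4$ |
  | $F_k$, $k\ge d/2$, including $F^d_{L,D,\varrho}$ | $1/2$ | $1/2$ |

- **The exponent $3/4$.** Coxeter, Few, Rogers (1959) proved $\vartheta\ge(e^{-3/2}+o(1))\,d$ for the Euclidean ball. So for the Euclidean norm and small $\varepsilon$,
  $$C^{-1}d^{3/4}\le\frac{n^{det}(\varepsilon,F_0)}{2^{d/2}N(\varepsilon)}\le C(d\log d)^{3/4}.$$
  The preprint OpenAI (2026) constructs, for every sufficiently large $d$, a centrally symmetric convex body with $\vartheta\ge C^{-1}d\log d$. For the corresponding norms, this quotient has the exact order $(d\log d)^{3/4}$.

**Remark 3.4.1.** We have not determined the polynomial factors in Theorem A, nor the one for randomized methods in Theorem B. For norms other than the maximum norm, our upper bounds require a minimizer in $[\gamma,1-\gamma]^d$. We make no claim about the arithmetic cost of the covering method.
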